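# Universal Matrix Completion via Gradient Descent: Quadratic Dependence on the Rank Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for matrix completion by vanilla gradient descent rest on leave-one-out arguments, so they need a random mask that is independent of the matrix. We remove this requirement and determine what its removal costs. Call a matrix compatible with a mask if each single row or column is a well-conditioned regression problem once the opposite singular subspace is known. One uniformly sampled mask of rate $\widetilde O(\mu r^2\kappa^4/n)$ lets gradient descent without $\ell_{2,\infty}$ regularization recover *every* compatible $\mu$-incoherent matrix of rank $r$ and condition number at most $\kappa$, including matrices chosen after the mask. Nuclear norm minimization does the same at rate $\widetilde O(\mu r^2/n)$ for all condition numbers. A matching lower bound holds for every algorithm. The threshold for universal recovery is therefore $\mu r^2/n$ up to logarithms, a factor $r$ above the threshold for a fixed matrix. The convergence proof is deterministic and also covers expander masks.

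## 1 Introduction

In recommendation and ranking, the analyst does not choose which entries of a data matrix are observed, and the pattern is seldom independent of the values. In kernel approximation and sketching, the analyst does choose the pattern, and would like to reuse it on matrices computed from earlier outputs. Both situations call for a *universal* guarantee, in which one pattern serves a whole class of matrices.

Most of the theory gives a different guarantee. One first fixes an $n_1\times n_2$ matrix $M$ of rank $r$, incoherence $\mu$ and condition number $\kappa$. One then draws the mask $\Omega$ from the Bernoulli model, which reveals each entry independently with probability $p$. Write $n=n_1\wedge n_2$ and $N=n_1+n_2$. The analysis of nuclear norm minimization begun by Candès and Recht (2009) has now reached the rate $p\gtrsim\mu r\log N/n$ (Hariri, 2026a; Yan et al., 2026), matching the lower bound of Candès and Tao (2010). Specially designed nonconvex methods reach this rate or come close to it (Cai et al., 2026; Hariri, 2026b).

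The simplest nonconvex method is gradient descent on the objective of Zheng and Lafferty (2016),

$$f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2,\tag{1.1}$$

where $X\in\mathbb R^{n_1\times r}$, $Y\in\mathbb R^{n_2\times r}$, and $\mathcal P_\Omega$ sets unobserved entries to zero. Its analysis requires the rows of the iterates to stay small. Ma et al. (2017) showed by a leave-one-out argument that this happens automatically in the positive semidefinite case. They left designs without independence as an open problem.

Our starting point is the work of Chen, Liu and Li (2019), who treated (1.1) at the rate $p\gtrsim\mu^2r^2\kappa^{14}\log N/n$. They replaced several probabilistic estimates by deterministic inequalities involving the spectral gap of the mask, but still used independence to control the rows. Two questions arise. Is implicit regularization caused by independence, or by the algorithm itself? And is the factor $r^2$ a weakness of deterministic inequalities, or the true cost of doing without independence?

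Some condition must link $M$ to $\Omega$, because an incoherent vector can vanish on all observed positions of a row. Let $M=U\Sigma V^\top$ be a compact SVD, and let $u_i,v_j$ be the rows of $U,V$. Following Li et al. (2016), we require

$$\frac12I\preceq\frac1p\sum_{j:(i,j)\in\Omega}v_jv_j^\top\preceq2I\quad\text{for all }i,\qquad \frac12I\preceq\frac1p\sum_{i:(i,j)\in\Omega}u_iu_i^\top\preceq2I\quad\text{for all }j.\tag{1.2}$$

We then call $M$ *compatible* with $\Omega$. If one of these sums is singular, the corresponding row or column is undetermined even when the opposite subspace is known. A fixed incoherent matrix is compatible with high probability once $p\gtrsim\mu r\log N/n$.

### 1.1 Our contributions

- **A deterministic theorem.** Vanilla gradient descent converges linearly whenever (1.2) holds and one weighted spectral norm of the mask is small. Nothing is assumed about how $\Omega$ was generated.
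- **Universal upper bounds.** One Bernoulli mask serves all compatible incoherent matrices. The rate $\mu r^2\kappa^4\log^4N/n$ suffices for gradient descent, and $\mu r^2\log^3N/n$ suffices for nuclear norm minimization.
- **A matching lower bound.** Between the rate for a fixed matrix and a constant times $\mu r^2/n$, a Bernoulli mask cannot distinguish two compatible, incoherent, well-conditioned matrices.

Three ideas drive the proofs.

- Each row of the iterate performs online least squares against the other factor. Its squared norm therefore grows at most linearly in time, at a rate proportional to its own leverage score. This replaces the leave-one-out sequences.
- We weight the spectral gap by the leverage scores. Compatibility bounds this weighted gap uniformly over all matrices, and reduces $\mu^2$ to $\mu$.
- The hard instance uses a random sign matrix that is independent of each single row of the mask, but not of all rows jointly.

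### 1.2 Other related work

Bhojanapalli and Jain (2014) introduced universal matrix completion. They studied nuclear norm minimization on expanders of degree $d\gtrsim\mu^2r^2$, assuming an isometry like (1.2) on *all* index sets of size $d$. Burnwal and Vidyasagar (2020) gave related conditions for rectangular matrices. Li et al. (2016) used (1.2) to analyze alternating minimization with explicit clipping, at a higher power of $r$. Uniform bounds for approximate recovery appear in Foygel and Srebro (2011) and Heiman et al. (2014). Without a compatibility condition, a deterministic mask needs order $n^2$ entries (Bhojanapalli and Jain, 2014; Hariri, 2026b). We know of no earlier lower bound quadratic in $r$ under (1.2).

Kim and Chung (2022) and Ma and Fattahi (2024) analyzed small initializations for matrix completion by leave-one-out methods. Our growth phase follows the power-iteration view of Stöger and Soltanolkotabi (2021). The row estimate is the calculation behind the online regression bounds of Cesa-Bianchi et al. (1996), with zero as the comparator. Approximate conservation of balance is due to Du et al. (2018).

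### 1.3 Notations

Rows of matrices are treated as column vectors. A *line* is a row or a column, and we view $\Omega$ as a bipartite graph on the lines. The letters $C,c$ denote positive absolute constants that may change, while numbered constants are fixed. Incoherence $\mu$ means $\|u_i\|^2\le\mu r/n_1$ and $\|v_j\|^2\le\mu r/n_2$.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | spectral (or Euclidean), Frobenius and nuclear norms |
| $\sigma_1,\ \sigma_r,\ \kappa$ | extreme nonzero singular values of $M$ and their ratio |
| $J,\ \circ$ | all-ones matrix and entrywise product |
| $W=(w_{ij})$ | $1/p$ on $\Omega$ and $0$ elsewhere |
| $\langle A,A'\rangle_w,\ \Vert A\Vert_w$ | $\sum_{i,j}w_{ij}A_{ij}A'_{ij}$ and its seminorm |
| $\Gamma_i(Y),\ \Gamma^j(X)$ | $\sum_jw_{ij}y_jy_j^\top$ and $\sum_iw_{ij}x_ix_i^\top$ |
| $\alpha_i,\ \beta_j$ | $\Vert u_i\Vert$ and $\Vert v_j\Vert$ |
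| $\Vert X\Vert_\alpha$ | least $a$ with $\Vert x_i\Vert\le a\alpha_i$ for all $i$; likewise $\Vert Y\Vert_\beta$ |

## 2 Algorithm and Main Results

### 2.1 Gradient descent and spectral initialization

Let $\widetilde X\Sigma^0\widetilde Y^\top$ be the top-$r$ SVD of $\mathcal P_\Omega(M)$, and set

$$X^0=\widetilde X(\Sigma^0)^{1/2},\qquad Y^0=\widetilde Y(\Sigma^0)^{1/2}.\tag{2.1}$$

We do not divide the data by $p$, so (2.1) is the usual spectral initialization multiplied by $\sqrt p$. With $E^t=X^t(Y^t)^\top-M$ and $B^t=(X^t)^\top X^t-(Y^t)^\top Y^t$, the iteration is

$$X^{t+1}=X^t-\eta(W\circ E^t)Y^t-\frac\eta2X^tB^t,\qquad Y^{t+1}=Y^t-\eta(W\circ E^t)^\top X^t+\frac\eta2Y^tB^t.\tag{2.2}$$

### 2.2 Main results

Define the *weighted spectral gap* $\Lambda$ and a logarithmic factor $L$ by

$$\Lambda=\|\operatorname{diag}(\alpha)(W-J)\operatorname{diag}(\beta)\|,\qquad L=\log(2r\kappa/p).$$

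In the first theorem, $\Omega$ is arbitrary and $p\in(0,1]$ is only a normalization.

**Theorem 2.1.** *There are absolute constants $c_0,C_0$ with the following property. Suppose that $M$ has rank $r$ and is compatible with $\Omega$, and that*

$$\Lambda\le\frac{c_0}{\kappa^2L},\qquad 0<\eta\le\frac{c_0}{r\kappa L\sigma_1}.$$

*Then the iterates (2.1)–(2.2) satisfy $\|X^t\|_\alpha^2,\|Y^t\|_\beta^2\le C_0\kappa L\sigma_1$ for all $t\ge0$. For all $t\ge t_0:=\lceil2L/(\eta\sigma_r)\rceil$,*

$$\|X^t(Y^t)^\top-M\|_F\le3\sqrt r\,\sigma_1\left(1-\frac{\eta\sigma_r}{640}\right)^{t-t_0}.$$

For a biregular Ramanujan mask of density $p$, we have $\|W-J\|\le2\sqrt{(n_1\vee n_2)/p}$, so $\Lambda\le2\mu r/\sqrt{np}$. Every such mask with $np\ge C\mu^2r^2\kappa^4L^2$ is therefore universal. Random masks save a factor $\mu$.

Let $\mathcal M_\Omega(r,\mu,\kappa)$ be the set of $\mu$-incoherent matrices of rank $r$ and condition number at most $\kappa$ that are compatible with $\Omega$.

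**Theorem 2.2.** *Let $\Omega$ follow the Bernoulli model. There is an event that depends only on $\Omega$, has probability at least $1-N^{-10}$, and on which the following hold for all $r,\mu,\kappa$.*

*(a) If $p\ge C\mu r^2\kappa^4\log^4N/n$, then every $M\in\mathcal M_\Omega(r,\mu,\kappa)$ satisfies the condition on $\Lambda$ in Theorem 2.1, and so is recovered by gradient descent.*

*(b) If $p\ge C\mu r^2\log^3N/n$, then every $M\in\mathcal M_\Omega(r,\mu,\infty)$ is the unique matrix of least nuclear norm with its observed entries.*

**Theorem 2.3.** *Let $r\ge2$ and $\mu\ge4$. Let $\Omega$ follow the Bernoulli model with*

$$\frac{C\mu r\log N}{n}\le p\le\min\left\{\frac{\mu r^2}{16n},\frac14\right\}.$$

*With probability at least $1-N^{-10}$, the set $\mathcal M_\Omega(r,\mu,2)$ contains a nondegenerate line segment of matrices that all agree on $\Omega$.*

Throughout the range of Theorem 2.3, each fixed incoherent matrix can be recovered with high probability, yet no algorithm recovers all the compatible ones.

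Theorem 2.2(a) also applies to a fixed matrix. Compared with Chen, Liu and Li (2019), it replaces $\mu^2\kappa^{14}$ by $\mu\kappa^4$, allows any aspect ratio, and covers all iterations instead of the first $N^3$. It costs three more logarithms and a step size smaller by a factor of order $rL$.

## 3 The Weighted Spectral Gap and the Roadmap of Proof

### 3.1 The weighted gap of a random mask

Randomness enters the analysis of gradient descent only through the next lemma, proved in Appendix A.

**Lemma 3.1.** *In the Bernoulli model, the following hold with probability at least $1-N^{-11}$. For all sets $S$ of rows and $T$ of columns,*

$$|\Omega\cap(S\times T)|\le2p|S||T|+C(|S|+|T|)\log N.\tag{3.1}$$

*For all $r,\mu$ and all $M\in\mathcal M_\Omega(r,\mu,\infty)$,*

$$\Lambda\le C\sqrt{\frac{\mu r^2\log^2N}{np}}.\tag{3.2}$$

### 3.2 Local properties of the objective

In the rest of this section, in Section 4 and in Appendices B and C, we assume the hypotheses of Theorem 2.1. Rescale so that $\sigma_1=1$. Put $\sigma=1/\kappa$, $K=C_0\kappa L$ and $c_0=\varepsilon/C_0$, where $\varepsilon$ is a sufficiently small absolute constant. We will choose $C_0\ge1000$, so that

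$$K\ge640\kappa,\qquad\Lambda K\le\varepsilon\sigma,\qquad\eta\le\frac{\varepsilon}{rK}\le\varepsilon\sigma.\tag{3.3}$$

Write $Z=\begin{bmatrix}X\\Y\end{bmatrix}$, $Q=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix}$, $E=XY^\top-M$, $B=X^\top X-Y^\top Y$ and $\theta=1/100$. Let $\mathcal R$ be the set of $Z$ with the following properties.

- **(R1)** $\|X\|_\alpha^2\le K$ and $\|Y\|_\beta^2\le K$.
- **(R2)** $\|Z\|\le2$.
- **(R3)** $Z$ has rank $r$, and $\|(I-QQ^\top)z\|\le\theta\|Q^\top z\|$ for every $z$ in its column space.

On $\mathcal R$, define $g(Z)=\|(Q^\top Z)^{-1}\|^2$. Condition (R1) bounds the size of each row, but does not ask any row to be close to its target.

**Lemma 3.2.** *If $Z\in\mathcal R$ and $g(Z)\le5/\sigma$, then*

$$\|\nabla f(Z)\|_F^2\ge\frac\sigma{160}f(Z),\qquad\|E\|_F^2\le8f(Z).$$

*If also $f(Z)\le p\sigma^2/160^2$, then $\Gamma_i(Y)\succeq\frac{\sigma}{160}I$ and $\Gamma^j(X)\succeq\frac{\sigma}{160}I$ for all $i,j$.*

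The proof is in Appendix B.

### 3.3 Analysis of the initialization

**Lemma 3.3.** *We have $Z^0\in\mathcal R$, $B^0=0$, $f(Z^0)\le r$, $g(Z^0)\le2/(p\sigma)$, and $\|X^0\|_\alpha^2,\|Y^0\|_\beta^2\le4\kappa$.*

The proof is in Appendix C.

### 3.4 Analysis of one gradient step

**Lemma 3.4.** *Let $Z\in\mathcal R$ and $Z^+=Z-\eta\nabla f(Z)$.*

*(a) For every row $i$,*

$$\|x_i^+\|^2\le(1+2\eta\|B\|)\|x_i\|^2-\eta\,x_i^\top\Gamma_i(Y)x_i+2\eta\alpha_i^2.\tag{3.4}$$

*The same holds for $y_j$, with $\Gamma^j(X)$ and $\beta_j$.*

*(b) $Z^+$ satisfies (R2) and (R3), and*

$$g(Z^+)\le\frac{g(Z)+4\eta}{1+\eta\sigma}.\tag{3.5}$$

*(c) If $Z^+$ also satisfies (R1), then*

$$f(Z^+)\le f(Z)-\frac\eta2\|\nabla f(Z)\|_F^2,\qquad\|B^+\|_F\le\|B\|_F+\eta^2\|\nabla f(Z)\|_F^2.\tag{3.6}$$

The proof is in Section 4. We use (3.4) in two ways. At first we discard its negative term and let the rows grow slowly. Once the loss is small, that term stops the growth.

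### 3.5 Proof of the main theorems on gradient descent

*Proof of Theorem 2.1.* Let

$$t_1=t_0+\left\lceil\frac{320}{\eta\sigma}\log\frac{160^2r\kappa^2}{p}\right\rceil.$$

Then $\eta t_1\le C_1\kappa L$ for an absolute constant $C_1$ that does not depend on $C_0$. Choose $C_0=4C_1+1000$.

We show by induction that $Z^t\in\mathcal R$. Lemma 3.3 gives the case $t=0$. Suppose $Z^0,\dots,Z^t\in\mathcal R$, and let $s\le t$. Summing (3.6) gives

$$\|B^s\|_F\le2\eta f(Z^0)\le2\eta r\le2\varepsilon/K.$$

Iterating (3.5) gives

$$g(Z^s)\le\frac4\sigma+\frac2{p\sigma}(1+\eta\sigma)^{-s},$$

which is at most $5/\sigma$ when $s\ge t_0$. Lemma 3.2 and (3.6) then yield

$$f(Z^s)\le r(1-\eta\sigma/320)^{s-t_0}\qquad(t_0\le s\le t).\tag{3.7}$$

By Lemma 3.4(b), only (R1) remains to be checked for $Z^{t+1}$. If $t<t_1$, iterate (3.4) without its negative term:

$$\|x_i^{t+1}\|^2\le e^{4\varepsilon\eta t_1/K}(4\kappa+2\eta t_1)\alpha_i^2\le e^\varepsilon(6+2C_1)\kappa L\,\alpha_i^2\le K\alpha_i^2.$$

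If $t\ge t_1$, then (3.7) gives $f(Z^t)\le p\sigma^2/160^2$. The last part of Lemma 3.2 applies, and (3.4) gives

$$\|x_i^{t+1}\|^2\le(1-\eta\sigma/320)K\alpha_i^2+2\eta\alpha_i^2\le K\alpha_i^2.$$

The rows of $Y^{t+1}$ are treated in the same way. This completes the induction and proves the row bounds. The error bound follows from (3.7) and $\|E\|_F^2\le8f$. ∎

*Proof of Theorem 2.2(a).* The assumed rate and $p\le1$ imply $r,\kappa,1/p\le N$, so $L\le C\log N$. When the constant in the rate is large enough, (3.2) gives $\Lambda\le c_0/(\kappa^2L)$. ∎

Theorem 2.2(b) is proved in Appendix D.

## 4 Proof of Lemma 3.4

### 4.1 Key lemma

The following is a weighted form of two inequalities used by Chen, Liu and Li (2019). The unweighted first inequality is due to Chen and Li (2019). The unweighted second one is due to Bhojanapalli and Jain (2014) and Li et al. (2016).

**Lemma 4.1.** *Suppose that one of $F,F'$ has $\|\cdot\|_\alpha\le a$ and the other has Frobenius norm at most $a'$. Suppose that one of $G,G'$ has $\|\cdot\|_\beta\le b$ and the other has Frobenius norm at most $b'$. Then*

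$$\left|\langle FG^\top,F'G'^\top\rangle_w-\langle FG^\top,F'G'^\top\rangle\right|\le\Lambda aa'bb'.\tag{4.1}$$

*In particular, whenever the norms on the right are finite,*

$$\|(W-J)\circ(FG^\top)\|\le\Lambda\|F\|_\alpha\|G\|_\beta.\tag{4.2}$$

*Proof.* Let $\Phi$ have rows $(F_i\otimes F'_i)/\alpha_i$ and let $\Psi$ have rows $(G_j\otimes G'_j)/\beta_j$, with $0/0=0$. Then $\|\Phi\|_F\le aa'$ and $\|\Psi\|_F\le bb'$. The difference in (4.1) equals

$$\operatorname{tr}\left(\Phi^\top\operatorname{diag}(\alpha)(W-J)\operatorname{diag}(\beta)\Psi\right),$$

which proves (4.1). Taking $F',G'$ to be unit vectors gives (4.2). ∎

Compatibility also gives, under (R1),

$$\sum_jw_{ij}M_{ij}^2=u_i^\top\Sigma\,\Gamma_i(V)\,\Sigma u_i\le2\alpha_i^2,\qquad\|\Gamma_i(Y)\|\le K\operatorname{tr}\Gamma_i(V)\le2rK.\tag{4.3}$$

The same bounds hold for columns. By (4.2) and (3.3),

$$\|(W-J)\circ E\|\le\Lambda(K+1)\le2\varepsilon\sigma.\tag{4.4}$$

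### 4.2 Proof of (3.4)

Fix $i$, and equip $\mathbb R^{n_2}$ with the form $\langle a,b\rangle_i=\sum_jw_{ij}a_jb_j$. Let $a=Yx_i$, and let $m$ be row $i$ of $M$. Then

$$x_i^+=x_i-\eta q-\frac\eta2Bx_i,\qquad q=\sum_jw_{ij}(a_j-m_j)y_j.$$

By (4.3), $\|q\|^2\le2rK\|a-m\|_i^2$. Moreover,

$$-2x_i^\top q=-2\langle a,a-m\rangle_i=\|m\|_i^2-\|a\|_i^2-\|a-m\|_i^2.$$

Expanding the square and using $\eta\|B\|\le1$, we obtain

$$\|x_i^+\|^2\le(1+2\eta\|B\|)\|x_i\|^2+\eta\|m\|_i^2-\eta\|a\|_i^2-\eta(1-4\eta rK)\|a-m\|_i^2.$$

The last term is nonpositive by (3.3). Since $\|a\|_i^2=x_i^\top\Gamma_i(Y)x_i$ and $\|m\|_i^2\le2\alpha_i^2$, this proves (3.4).

### 4.3 Proof of (R2), (R3) and (3.5)

Write $\overline H=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}$, and let $A=\overline M-\overline{(W-J)\circ E}$. Substitution in (2.2) gives

$$Z^+=\left(I+\eta A-\tfrac\eta2ZZ^\top\right)Z=(I+\eta A')\widetilde Z,$$

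where

$$A'=A\left(I-\tfrac\eta2ZZ^\top\right)^{-1},\qquad\widetilde Z=Z\left(I-\tfrac\eta2Z^\top Z\right).$$

By (R2) and (4.4), $\|A'-\overline M\|\le2\varepsilon\sigma+8\eta\le10\varepsilon\sigma$.

The function $s\mapsto s(1-\eta s^2/2)$ increases on $[0,2]$. Hence $\|Z^+\|\le(1+2\eta)\cdot2(1-2\eta)\le2$, which is (R2).

The matrices $\widetilde Z$ and $Z$ have the same column space. Take $z$ in this space, so that $\|z\|\le2\|Q^\top z\|$, and put $z'=(I+\eta A')z$. We have $\overline MQ=Q\Sigma$, and the eigenvalues of $\overline M$ on the orthogonal complement of $Q$ lie in $[-1,0]$. Therefore

$$\|Q^\top z'\|\ge(1+\eta\sigma-20\varepsilon\eta\sigma)\|Q^\top z\|\ge(1+\eta\sigma/2)\|Q^\top z\|\tag{4.5}$$

and

$$\|(I-QQ^\top)z'\|\le(\theta+20\varepsilon\eta\sigma)\|Q^\top z\|\le\theta\|Q^\top z'\|.$$

This proves (R3).

Let $S=Q^\top Z$. By (R3), $\|ZS^{-1}\|^2\le2$. Also $(I-\frac\eta2Z^\top Z)^{-2}\preceq I+2\eta Z^\top Z$. Thus every unit vector $v$ satisfies

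$$\|(Q^\top\widetilde Z)^{-1}v\|^2\le\|S^{-1}v\|^2+2\eta\|ZS^{-1}v\|^2\le g(Z)+4\eta.$$

Combining this with (4.5) proves (3.5).

### 4.4 Proof of (3.6)

Conditions (R1) and (R2) define a convex set, so they hold on the segment from $Z$ to $Z^+$. At a point of this segment, the second derivative of $f$ in the direction $D=(D_X,D_Y)$ is

$$\begin{aligned}&\|D_XY^\top+XD_Y^\top\|_w^2+2\langle W\circ E,D_XD_Y^\top\rangle+\tfrac12\langle B,D_X^\top D_X-D_Y^\top D_Y\rangle\\&\qquad+\tfrac14\|D_X^\top X+X^\top D_X-D_Y^\top Y-Y^\top D_Y\|_F^2.\end{aligned}$$

By (4.3), (4.4) and (R2), this is at most $(4rK+6+2+4)\|D\|_F^2\le\|D\|_F^2/\eta$. Taylor's formula gives the first inequality in (3.6).

In the expansion of $B^+$, the first-order terms that contain $W\circ E$ cancel. What remains is

$$B^+=B-\tfrac\eta2(Z^\top ZB+BZ^\top Z)+\eta^2\left((\nabla_Xf)^\top\nabla_Xf-(\nabla_Yf)^\top\nabla_Yf\right).$$

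In an eigenbasis of $Z^\top Z$, the first two terms multiply each entry of $B$ by a number in $[0,1]$. The second inequality follows. ∎

## 5 Proof of Theorem 2.3

We use the matrix Chernoff inequality (Tropp, 2015) in the following form. If independent positive semidefinite $r\times r$ matrices have norm at most $R$ and their sum has mean $I$, then the sum is within $0.1$ of $I$ in spectral norm, except with probability $2re^{-c/R}$.

By transposition, assume $n_1=n$. The assumptions imply $n\ge8r$.

**The column space.** Let $m=\lceil2n/(\mu r(r-1))\rceil$. Fix disjoint sets $S_1,\dots,S_{r-1}$ of $m$ rows each, and let $I_r$ be their union. Then $|I_r|\le r+2n/(\mu r)\le3n/8$. Split the other rows as evenly as possible into $I_1,\dots,I_{r-1}$. Each of the $r$ sets has at least $2n/(\mu r)$ rows.

Let the columns of $U$ be the normalized indicators of $I_1,\dots,I_r$. Then $\|u_i\|^2\le\mu r/(2n)$. By the Chernoff inequality, every $\Gamma^j(U)$ is within $0.1$ of $I$, except with total probability $N^{-12}$.

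**The row space.** A given column has an observed entry in $S_k$ with probability

$$\pi=1-(1-p)^m\le pm\le p+\frac{4np}{\mu r^2}\le\frac12.$$

This is where we use the upper bound on $p$. For $k<r$, set $\zeta_{jk}=1$ if column $j$ has an observed entry in $S_k$. Otherwise, independently set $\zeta_{jk}=-1$ with probability $1/(2(1-\pi))$, and $\zeta_{jk}=1$ with the remaining probability. The $\zeta_{jk}$ are then independent uniform signs.

Let $\zeta_{jr}$ and $b_j$ be further independent uniform signs. Define $G\in\{\pm1\}^{n_2\times r}$ by

$$G_{jk}=b_j\zeta_{jk}.$$

We claim that each row $G_j$ is uniform on $\{\pm1\}^r$ and independent of any single $w_{ij}$. This is clear if $i\notin I_r$. If $i\in S_k$, conditioning on $w_{ij}$ affects only $\zeta_{jk}$. The product $b_j\zeta_{jk}$ is still uniform, and given $(b_j,\zeta_{jk})$ the other coordinates are independent uniform signs. The claim follows.

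For fixed $i$, the pairs $(w_{ij},G_j)$ are independent over $j$. By the Chernoff inequality, $G^\top G/n_2$ and all the matrices $\Gamma_i(G)/n_2$ are within $0.1$ of $I$, except with probability $N^{-12}$.

Obtain $V$ from the columns of $G$ by the Gram–Schmidt process. The eigenvalues of each $\Gamma_i(V)$ lie in $[9/11,11/9]$, and $\|v_j\|^2\le r/(0.9n_2)$. Thus $UV^\top$ has condition number one and satisfies every inequality defining $\mathcal M_\Omega(r,\mu,2)$ strictly.

**An invisible direction.** Set $H_{ij}=G_{jk}-b_j$ for $i\in S_k$, and let the other rows of $H$ be zero. If $(i,j)\in\Omega$ and $i\in S_k$, then $\zeta_{jk}=1$, so $H_{ij}=0$. Hence $\mathcal P_\Omega(H)=0$. Also $H\ne0$, except with probability at most $2^{-n_2}\le N^{-12}$.

Let $M_s=UV^\top+sH$. Let $\mathcal V$ be the span of the first $r-1$ columns of $G$, which is also the span of the first $r-1$ columns of $V$. The rows of $M_s$ outside $I_r$ lie in $\mathcal V$. A row in $S_k$ equals

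$$\left(|I_r|^{-1/2}V_{\cdot,r}-sb\right)+sG_{\cdot,k}.$$

The first term does not depend on $k$, and the second lies in $\mathcal V$. So $\operatorname{rank}M_s\le r$ for every $s$.

For small $|s|$, the rank equals $r$, and the singular values and singular subspaces vary continuously. The strict inequalities persist, so $M_s\in\mathcal M_\Omega(r,\mu,2)$. All these matrices agree on $\Omega$.

The existence of such a segment is a property of $\Omega$ alone. The construction shows that it has probability at least $1-3N^{-12}\ge1-N^{-10}$. ∎

## 6 Discussion

Implicit regularization in matrix completion does not need independence. The elementary inequality (3.4) controls the rows for as long as convergence requires. What independence provides is a factor $r$ in the sampling rate. By Theorem 2.3, an argument for uniform sampling that uses only properties of the mask, incoherence and compatibility cannot improve on $r^2$.

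Several gaps remain. Our upper and lower bounds differ by logarithms. We remove the condition number only for nuclear norm minimization, and we do not know whether vanilla gradient descent needs it in the universal setting. We also do not know whether the step size can be made independent of $r$. Finally, the lower bound concerns uniformly sampled masks, and we make no such claim for specially designed ones.

## A Proof of Lemma 3.1

The division into dense and sparse parts below is in the spirit of Feige and Ofek (2005) and Le et al. (2017).

Put $\ell=\log N/p$. For sign vectors $a,b$ supported on $S,T$, the sum $a^\top(W-J)b$ has independent centered terms bounded by $1/p$, and variance at most $|S||T|/p$. There are at most $(2N)^k$ choices of supports and signs with $|S|+|T|=k$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-11}$ all of them satisfy

$$|a^\top(W-J)b|\le C\sqrt{|S||T|(|S|+|T|)\ell}+C(|S|+|T|)\ell.\tag{A.1}$$

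By bilinearity, (A.1) extends to vectors with entries in $[-1,1]$. Taking indicator vectors and applying the arithmetic–geometric mean inequality gives (3.1).

The rest is deterministic. Let $M\in\mathcal M_\Omega(r,\mu,\infty)$ and $\rho=\sqrt{\mu r/n}$. For unit vectors $x,y$, put $a_i=\alpha_ix_i$ and $b_j=\beta_jy_j$. Then

$$\|a\|_2,\|b\|_2\le\rho,\qquad\|a\|_1,\|b\|_1\le\sqrt r.$$

Sort the rows by decreasing $|a_i|$ and cut them into consecutive blocks $S_0,S_1,\dots$ of sizes $s_k=2^k\lceil\ell\rceil$. The last block may be shorter. Let $\bar a_k$ be the largest $|a_i|$ on $S_k$, and define $T_k,\bar b_k$ similarly. Comparing each block with its predecessor gives

$$\sum_{k\ge1}\bar a_ks_k\le2\sqrt r,\qquad\sum_{k\ge1}\bar a_k\sqrt{s_k}\le C\rho\sqrt{\log N},$$

and the same bounds hold for $\bar b_k$.

Let $k,l\ge1$. Since $s_k,s_l\ge\ell$, inequality (A.1) bounds the contribution of $S_k\times T_l$ to $a^\top(W-J)b$ by

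$$C\bar a_k\bar b_l\sqrt\ell\left(s_k\sqrt{s_l}+s_l\sqrt{s_k}\right).$$

These contributions sum to at most $C\rho\sqrt{r\ell\log N}$.

The remaining entries have their row in $S_0$ or their column in $T_0$. On them, $J$ contributes at most $2\sqrt{s_0}\,\rho\sqrt r\le C\rho\sqrt{r\ell}$.

Let $\Omega'$ be the observed entries among them. Apply (3.1) to $(S\cap S_0)\times T$ and to $S\times(T\cap T_0)$. This shows that every subgraph of $\Omega'$ has average degree at most $C\log N$. By repeatedly deleting a vertex of least degree, we can assign each edge to one endpoint so that no vertex receives more than $C\log N$ edges.

Summing over the edges assigned to columns, Cauchy–Schwarz gives

$$\sum w_{ij}|a_i|\beta_j|y_j|\le\Big(\sum w_{ij}a_i^2\beta_j^2\Big)^{1/2}\Big(\sum w_{ij}y_j^2\Big)^{1/2}\le\sqrt{2r\rho^2}\,\sqrt{C\ell}.$$

Here we used $\sum_jw_{ij}\beta_j^2=\operatorname{tr}\Gamma_i(V)\le2r$. The edges assigned to rows are symmetric. Altogether $\Lambda\le C\rho\sqrt{r\ell\log N}$, which is (3.2). ∎

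## B Proof of Lemma 3.2

Let $S=Q^\top Z$, $S_X=U^\top X$ and $X_\perp=X-US_X$. Define $S_Y,Y_\perp$ similarly. By (R3), $\|Xv-USv/\sqrt2\|\le\theta\|Sv\|$ for every $v$. Hence $\|S_Xv\|\ge\|Sv\|/2$, and

$$\sigma_r(S_X)^2\ge\sigma/20,\qquad\|X_\perp v\|\le2\theta\|S_Xv\|.\tag{B.1}$$

The same bounds hold for $Y$.

Put $\Delta=Y-V\Sigma S_X^{-\top}$ and

$$E_1=X_\perp(VS_Y)^\top,\quad E_2=(US_X)\Delta^\top,\quad E_3=X_\perp Y_\perp^\top,\quad E_4=X_\perp\Delta^\top.$$

Then $E=E_1+E_2+E_3$. Define

$$e^2=\|E_1\|_F^2+\|E_2\|_F^2,\qquad\delta^2=\|X_\perp\|_F^2+\|\Delta\|_F^2.$$

By (B.1), $\delta^2\le20e^2/\sigma$ and $\|E_3\|_F,\|E_4\|_F\le2\theta e$. Also $\langle E_1,E_2\rangle=0$, and $\|Y_\perp\|_F\le\delta$ because $Y_\perp=(I-VV^\top)\Delta$.

From (R1), (R2) and (B.1),

$$\|US_X\|_\alpha,\|VS_Y\|_\beta\le2,\qquad\|X_\perp\|_\alpha,\|Y_\perp\|_\beta\le3\sqrt K,\qquad\|\Delta\|_\beta\le6\sqrt K.$$

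Apply (4.1) to the pairs $(E_1,E_2)$, $(E_3,E_3)$ and $(E_4,E_4)$. In each case the weighted and unweighted inner products differ by at most $18\Lambda K\delta^2\le360\varepsilon e^2$.

Compatibility, applied to the rows of $E_1$ and the columns of $E_2$, gives $\|E_1\|_w^2+\|E_2\|_w^2\ge e^2/2$. For small $\varepsilon$, we conclude that

$$\|E_1+E_2\|_w\ge0.7e,\qquad\|E_3\|_w,\|E_4\|_w\le0.1e,\qquad\|E\|_w\ge0.6e.$$

In particular,

$$\|E\|_F^2\le4\|E\|_w^2\le8f(Z),\qquad\delta^2\le\frac{80}\sigma\|E\|_w^2\le\frac{160}\sigma f(Z).\tag{B.2}$$

Write $f=f_1+f_2$, where $f_1=\frac12\|E\|_w^2$ and $f_2=\frac18\|B\|_F^2$. The derivative of $f_1$ in the direction $(X_\perp,\Delta)$ is

$$\langle E,X_\perp Y^\top+X\Delta^\top\rangle_w=\langle E,E+E_4\rangle_w\ge\tfrac12\|E\|_w^2.$$

This direction has norm $\delta$, so (B.2) gives $\|\nabla f_1\|_F^2\ge\sigma f_1/160$.

Next, $\nabla f_2=\frac12(XB,-YB)$. Therefore $\|\nabla f_2\|_F^2=\frac14\|ZB\|_F^2\ge\sigma\|B\|_F^2/20$. The two gradients are orthogonal, since for symmetric $B$,

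$$\langle(W\circ E)Y,XB\rangle=\langle(W\circ E)^\top X,YB\rangle.$$

Adding the two bounds gives $\|\nabla f\|_F^2\ge\sigma f/160$.

Finally, suppose $f(Z)\le p\sigma^2/160^2$. Then $\delta^2/p\le\sigma/160$ by (B.2). For every unit vector $v$, compatibility and the triangle inequality give

$$\sqrt{v^\top\Gamma_i(Y)v}\ge\frac{\|S_Yv\|}{\sqrt2}-\frac{\|Y_\perp v\|}{\sqrt p}\ge\sqrt{\frac\sigma{40}}-\sqrt{\frac\sigma{160}}=\sqrt{\frac\sigma{160}}.$$

The proof for $\Gamma^j(X)$ is the same. ∎

## C Proof of Lemma 3.3

By (4.2), $\|W\circ M-M\|\le\Lambda\le\varepsilon\sigma$. Since $\mathcal P_\Omega(M)=p\,W\circ M$, Weyl's inequality places the diagonal of $\Sigma^0$ in $[p\sigma/2,2p]$. By construction $B^0=0$ and $(Z^0)^\top Z^0=2\Sigma^0$, which gives (R2).

The columns of $Z^0$ span the top-$r$ eigenspace of $\overline{W\circ M}$. By the Davis–Kahan theorem, the sine of its largest angle with the range of $Q$ is at most $\Lambda/(\sigma-\Lambda)\le2\varepsilon$. This gives (R3), and then

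$$g(Z^0)\le\frac{1+\theta^2}{\sigma_r(Z^0)^2}\le\frac2{p\sigma}.$$

By the first bound in (4.3), row $i$ of $\mathcal P_\Omega(M)$ has squared norm at most $2p\alpha_i^2$. Since $X^0=\mathcal P_\Omega(M)\widetilde Y(\Sigma^0)^{-1/2}$, we get $\|x_i^0\|^2\le4\kappa\alpha_i^2$. The same holds for $Y^0$, and (R1) follows.

Finally, $X^0(Y^0)^\top$ is a best rank-$r$ approximation of $\mathcal P_\Omega(M)$. Hence

$$f(Z^0)\le\frac1{2p}\|X^0(Y^0)^\top-\mathcal P_\Omega(M)\|_F^2\le\frac1{2p}\|\mathcal P_\Omega(M)\|_F^2\le r.\qquad∎$$

## D Proof of Theorem 2.2(b)

We first show that a matrix with short factor rows cannot hide much mass from $\Omega$. The encoding is a nonuniform version of the random projection argument for margins (Arriaga and Vempala, 2006). Related bounds for the max norm appear in Foygel and Srebro (2011).

**Lemma D.1.** *With probability at least $1-N^{-11}$, the following holds for all $\gamma>0$ and all $F,G$ whose rows have squared norm at most $\gamma$. If $FG^\top$ vanishes on $\Omega$, then*

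$$\|FG^\top\|_F^2\le\frac{C\gamma\log^3N}{p}\left(\|F\|_F^2+\|G\|_F^2\right).$$

*Proof.* By homogeneity, assume that $\gamma=1$ and that the largest row norm is one. Let $f_v$ be the factor row of line $v$. Put $R=FG^\top$ and $\omega=\sum_v\|f_v\|^2\ge1$.

Fix a dyadic level $\tau\in[1/(2N),1]$. For a large constant $C_2$, let

$$k_v=\left\lceil C_2\|f_v\|^2\tau^{-2}\log N\right\rceil\ \text{ if }\|f_v\|\ge\tau/4,\qquad k_v=0\ \text{ otherwise}.$$

Take independent standard Gaussian vectors $\xi_1,\xi_2,\dots$. With $k=k_i\wedge k_j$, estimate $R_{ij}$ by

$$\frac1k\sum_{t\le k}\langle\xi_t,f_i\rangle\langle\xi_t,f_j\rangle,$$

or by zero if $k=0$. In the latter case the error is below $\tau/4$. In the former case,

$$k\ge C_2\max\{1/16,\ \|f_i\|^2\|f_j\|^2/\tau^2\}\log N,$$

so Bernstein's inequality for subexponential variables bounds the error by $\tau/4$, except with probability $N^{-4}$.

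Hence some choice of the $\xi_t$ makes all errors at most $\tau/4$ and bounds all the numbers $\langle\xi_t,f_v\rangle/\sqrt\tau$, $t\le k_v$, by $N^C$ in absolute value. Round these numbers to a fixed grid of mesh $N^{-C'}$, with $C'$ large enough that each estimate changes by at most $\tau/8$. Let $\mathcal K$ be the set of entries whose rounded estimate exceeds $\tau/2$ in absolute value. Then

$$\{(i,j):|R_{ij}|\ge\tau\}\subset\mathcal K\subset\{(i,j):R_{ij}\ne0\}.$$

The set $\mathcal K$ is determined by a list of $q=\sum_vk_v\le C\omega\tau^{-2}\log N$ triples, each consisting of a line, an index and a rounded value. Lists of length $q$ describe at most $N^{Cq}$ sets, and this family does not depend on $\Omega$, $F$ or $G$. The empty list describes the empty set.

A fixed set $\mathcal K$ avoids $\Omega$ with probability at most $e^{-p|\mathcal K|}$. Take a union bound over all $q\ge1$. With probability at least $1-N^{-11}$, every set that is described by $q$ triples and avoids $\Omega$ has $p|\mathcal K|\le Cq\log N$.

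On this event, if $R$ vanishes on $\Omega$, then at most $C\omega\log^2N/(p\tau^2)$ of its entries have magnitude at least $\tau$. Multiply by $4\tau^2$ and sum over the $O(\log N)$ levels. The entries smaller than $1/N$ contribute at most $1\le\omega$ to $\|R\|_F^2$. ∎

*Proof of Theorem 2.2(b).* Work on the events of Lemmas 3.1 and D.1. Let $\varepsilon$ be a small absolute constant, $\rho^2=\mu r/n$ and $m=\varepsilon/\rho^2$. When the constant in the sampling rate is large enough, we have $\Lambda\le\sqrt\varepsilon$ and $pm\ge C_3r\log^3N$, with $C_3$ as large as we wish.

Suppose $\mathcal P_\Omega(H)=0$ and $\|M+H\|_*\le\|M\|_*$. We must show that $H=0$. Write

$$H=AV^\top+UD^\top+H_\perp,\qquad H_\perp=(I-UU^\top)H(I-VV^\top),\qquad h=\|H_\perp\|_*.$$

The subgradient inequality for the nuclear norm gives

$$h\le-\langle UV^\top,H\rangle=\langle(W-J)\circ(UV^\top),H\rangle.\tag{D.1}$$

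If $h=0$, choose the decomposition with $U^\top A=0$. Then (1.2) and (4.1) give

$$0=\|H\|_w^2\ge(\tfrac12-\Lambda)(\|A\|_F^2+\|D\|_F^2),$$

so $H=0$. We now assume $h>0$ and derive a contradiction.

**Step 1: $H$ is small outside $m$ lines.** The reweighting below is related to the leverage capping of Cohen et al. (2015). Kelner et al. (2023) also confine large errors to a few lines.

Put $\gamma=4h/m$. Minimize

$$\frac12\sum_v\lambda_v^2\|f_v\|^2+\gamma\sum_v\log\frac1{\lambda_v}$$

over weights $\lambda_v\in(0,1]$ on the lines and over factorizations $H=FG^\top$ of inner dimension $n$, with factor rows $f_v$. The sublevel sets are compact, so a minimizer exists. Let $R_{ij}=\lambda_i\lambda_jH_{ij}$.

Optimality in the factorization gives $\sum_v\lambda_v^2\|f_v\|^2=2\|R\|_*$. Optimality in the weights gives $\lambda_v^2\|f_v\|^2\le\gamma$, with equality on $\mathcal B=\{v:\lambda_v<1\}$. Since $R$ vanishes on $\Omega$, Lemma D.1 yields

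$$\|R\|_F^2\le\frac{Ch\|R\|_*\log^3N}{pm}\le\frac{h\|R\|_*}{8r}.$$

The matrix $R$ is within $h$, in nuclear norm, of a matrix of rank at most $2r$. Therefore

$$\|R\|_*\le\sqrt{2r}\,\|R\|_F+h\le\tfrac12\sqrt{h\|R\|_*}+h.$$

It follows that $\|R\|_*\le2h$, and so $|\mathcal B|\le2\|R\|_*/\gamma\le m$.

Let a subscript $0$ mean that the lines in $\mathcal B$ are set to zero. Then $\|H_0\|_*\le2h$, and hence $\|A_0V_0^\top+U_0D_0^\top\|_*\le3h$. Since $m\rho^2=\varepsilon$, the squared singular values of $U_0$ and $V_0$ are at least $1/2$.

Replacing $(A,D)$ by $(A-UP,D+VP^\top)$ does not change $H$. Choose the $r\times r$ matrix $P$ so that $U_0^\top A_0=0$. The matrices $A_0V_0^\top$ and $U_0D_0^\top$ then have orthogonal column spaces, so each has nuclear norm at most $3h$. Thus $\|A_0\|_*,\|D_0\|_*\le3\sqrt2h$, and

$$H=H'+H'',\qquad\|H'\|_*\le10h,\qquad H''=(A-A_0)V^\top+U(D-D_0)^\top.\tag{D.2}$$

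**Step 2: compatibility controls the exceptional lines.** Let $a_i,d_j$ be the rows of $A,D$, and set

$$s=\sum_{i\in\mathcal B}\alpha_i\|a_i\|+\sum_{j\in\mathcal B}\beta_j\|d_j\|.$$

By (3.1), every subgraph of $\Omega$ induced on a subset of $\mathcal B$ has average degree at most $4pm$. So $\mathcal B$ can be ordered so that each vertex has at most $4pm$ later neighbors. Assign each edge that meets $\mathcal B$ to its endpoint in $\mathcal B$, taking the later one if there are two. Each vertex of $\mathcal B$ then owns all but at most $4pm$ of its edges.

Define a matrix $T$ by

$$T_{ij}=\begin{cases}w_{ij}\alpha_i\langle a_i,v_j\rangle/\|a_i\|&\text{if row }i\text{ owns the edge }(i,j),\\ w_{ij}\beta_j\langle u_i,d_j\rangle/\|d_j\|&\text{if column }j\text{ owns it},\\0&\text{otherwise},\end{cases}$$

with $0/0=0$. Then $T$ is supported on $\Omega$, and $|T_{ij}|\le w_{ij}\alpha_i\beta_j$.

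By (4.2), each of the two blocks of $T$ with exactly one index in $\mathcal B$ has norm at most $\Lambda+\sqrt\varepsilon$. The block with both indices in $\mathcal B$ is dominated entrywise by the same block of $\operatorname{diag}(\alpha)W\operatorname{diag}(\beta)$, so its norm is at most $\Lambda+\varepsilon$. Hence $\|T\|\le6\sqrt\varepsilon$.

For a row $i\in\mathcal B$, the sum of $w_{ij}\beta_j^2$ over the edges it does not own is at most $4m\rho^2=4\varepsilon$. By compatibility, the owned edges contribute at least $(\frac12-4\varepsilon)\alpha_i\|a_i\|$ to $\sum_jT_{ij}\langle a_i,v_j\rangle$. The other edges contribute at least $-4\varepsilon\alpha_i\|a_i\|$. Columns are symmetric, so $\langle T,H''\rangle\ge s/4$. Since $\langle T,H\rangle=0$, (D.2) gives

$$s\le4\|T\|\|H'\|_*\le240\sqrt\varepsilon\,h.$$

**Step 3: conclusion.** Let $T^0=(W-J)\circ(UV^\top)$. By (4.2), $\|T^0\|\le\Lambda$. Row $i$ of $T^0V$ is $(\Gamma_i(V)-I)u_i$, which has norm at most $\alpha_i$. Likewise, row $j$ of $(T^0)^\top U$ has norm at most $\beta_j$. Thus $\langle T^0,H''\rangle\le s$, and (D.1) gives

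$$h\le\Lambda\|H'\|_*+s\le250\sqrt\varepsilon\,h.$$

This is impossible for small $\varepsilon$. Hence $H=0$. ∎
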